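# A Reweighted Trace-restricted Kronecker-Factored Approximation with Condition Number Guarantees and Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-factored methods replace a block of the Fisher information matrix (FIM) by a Kronecker product and use it as a preconditioner. We study how good this preconditioner can be when it must be computed cheaply. Suppose that the block is positive definite and that some unknown Kronecker product of $r$ factors reduces its condition number to a given $\kappa$. We show that Trace-restricted Kronecker-factored Approximate Curvature (TKFAC) attains $\kappa^{r+1}$. We then propose reweighted TKFAC (RTKFAC), which combines weighted partial traces with Fisher-vector products. It returns one Kronecker product with condition number at most $(1+\epsilon)\kappa^2$ for two factors and at most $(1+\epsilon)\kappa^3$ for any number of factors. For fixed $\kappa$, $r$ and $\epsilon$, its number of queries is polylogarithmic in the dimension.

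We also prove two worst-case lower bounds, for the same fixed parameters and factors of size $n$. Reaching $(1-\epsilon)\kappa^{r+1}$ from adaptively weighted partial traces alone takes $\Omega(n/\log n)$ queries. Reaching $(1-\epsilon)\kappa^2$ from traces and products together takes $\Omega((n/\log n)^{1/3})$ queries. Both bounds allow preconditioners of any form. So for two factors and polylogarithmically many queries, the optimal guarantee is $\kappa^3$ with traces and $\kappa^2$ with both kinds of query.

## 1 Introduction

Natural gradient descent (Amari, 1998) corrects the gradient by the inverse of the FIM. In a deep neural network, even the block belonging to one layer is too large to store. Kronecker-Factored Approximate Curvature (KFAC) (Martens and Grosse, 2015) therefore replaces each block $F$ by a Kronecker product of two small matrices.

Gao et al. (2020) proposed TKFAC, whose factors are the partial traces of $F$. They bounded its Frobenius error and observed that it is more accurate than KFAC in an experiment. They also noted that their bounds do not prove this. Later methods refine the factors by taking partial traces with adaptively chosen weights. Two questions lie behind this work. How far is TKFAC from the best Kronecker approximation? Can a method built from equally cheap operations do better?

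In this paper we study both questions for the condition number of the preconditioned block, which controls the convergence of preconditioned iterations. We allow two operations on $F$. A *trace query* returns a weighted partial trace, and a *product query* returns $Fz$. For a fully-connected layer, each costs about as much as one computation of the TKFAC factors. We assume exact arithmetic, that $F$ is positive definite, and that some Kronecker product of $r$ factors attains a given condition number $\kappa\ge2$.

The contributions are the following.

1. TKFAC and all its positively reweighted variants attain $\kappa^{r+1}$ (Theorem 1). KFAC has no bound in terms of $\kappa$.
2. For two factors, RTKFAC attains $(1+\epsilon)\kappa^2$ with $\tilde O(\epsilon^{-3})$ trace queries and $\tilde O(\kappa^{5/2}\epsilon^{-6})$ product queries (Theorem 5).
3. For any number of factors, RTKFAC attains $(1+\epsilon)\kappa^3$ with $\tilde O(\kappa^{(r+1)/2}\epsilon^{-7})$ queries (Theorem 5). The proof uses a dimension-free inequality for the empirical marginals of a Gaussian tensor (Lemma 2).
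4. For fixed $\kappa,r,\epsilon$ and factors of size $n$, trace queries alone cannot attain $(1-\epsilon)\kappa^{r+1}$ in $o(n/\log n)$ queries (Theorem 6). The two kinds together cannot attain $(1-\epsilon)\kappa^2$ in $o((n/\log n)^{1/3})$ queries (Theorem 7).

Here $\tilde O$ hides logarithmic factors and powers of $r$. The best worst-case exponent of $\kappa$ with polylogarithmically many queries is therefore as follows.

| Queries | $r=2$ | $r\ge3$ |
|---|---|---|
| traces | exactly $3$ | exactly $r+1$ |
| traces and products | exactly $2$ | between $2$ and $3$ |

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 constructs and analyzes the updates of RTKFAC. Section 5 assembles the algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related work

TKFAC is based on the quadratic form estimator of Linton and Tang (2019), which allows any number of factors. McCormack and Hoff (2023) studied its statistical properties. Morwani et al. (2024) identified the square of the Shampoo preconditioner, which has the same form, with one power iteration for the nearest Kronecker product in Frobenius norm.

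Several refinements use only trace queries in their exact, full-batch form. They include power and Lanczos iterations for the Kronecker singular value decomposition (Van Loan and Pitsianis, 1993; Koroko et al., 2022), the flip-flop iteration (Dutilleul, 1999), and the factor updates of KL-Shampoo (Lin et al., 2025). Theorem 6 applies to all of them. It does not apply to methods that collect other statistics, such as the eigenvalue correction of George et al. (2018).

The closest work concerns optimal preconditioning. Jambulapati et al. (2023) proved that Jacobi scaling at most squares the best diagonal condition number, and Theorem 1 is the analogous observation for TKFAC. They also recover near-optimal preconditioners from convex cones, but Kronecker products do not form such a cone. Doğan et al. (2025) showed that optimal preconditioning over suitable groups is geodesically convex. Li (2026) characterized when the affine-invariant nearest Kronecker product is an optimal preconditioner. His criterion compares the marginals of states on the two extreme eigenspaces, and a mismatch gives a descent direction. Our outer iteration follows this geodesic approach. What we add is a way to find a direction without computing those marginals. Amsel et al. (2025) studied structured approximation from matrix-vector products in Frobenius norm. We know of no earlier bounds for the combination of trace and product queries.

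The use of nearly unbiased bases in Lemma 2 is inspired by the monogamy-of-entanglement game of Tomamichel et al. (2013). The Gaussian channel arguments of Section 6 follow the sparse recovery literature (Price and Woodruff, 2011; Arias-Castro et al., 2013).

## 3 Background and Notation

### 3.1 Natural gradient and condition number

For a fully-connected layer with input $a$ and pre-activation derivative $g$, the FIM block is $\mathbb E[aa^\top\otimes gg^\top]$. A convolutional kernel has more than two modes. We therefore let $F$ be any positive definite matrix on $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_r}$, with $r\ge2$, $n_i\ge2$ and $N=\prod_i n_i$. Any damping is included in $F$.

For $M\succ0$, let
$$\chi(F,M)=\frac{\lambda_{\max}(M^{-1}F)}{\lambda_{\min}(M^{-1}F)},\qquad \chi(F)=\chi(F,I).$$
We call $F$ *$\kappa$-Kronecker* if there are positive definite $A_1,\dots,A_r$ with
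$$A\preceq F\preceq\kappa A,\qquad A=A_1\otimes\cdots\otimes A_r. \tag{1}$$
An algorithm knows $\kappa$ but not $A$.

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $X_+$ for the positive part of a symmetric matrix. A matrix on mode $i$ acts on the full space as its Kronecker product with identities. The letters $c,C$ denote positive absolute constants.

### 3.2 Weighted partial traces

A trace query specifies a mode $i$ and symmetric weights $P_j$ for $j\ne i$. It returns the symmetric matrix $\Phi_i$ such that
$$\langle\Phi_i,P_i\rangle=\langle F,P_1\otimes\cdots\otimes P_r\rangle\quad\text{for all symmetric }P_i.$$
With identity weights, $\Phi_i$ is the $i$-th *marginal* of $F$. Up to a scalar, TKFAC is the Kronecker product of the marginals.

For $r=2$ we write the two queries as $\Phi(Q)$ and $\Psi(P)$, so that $\langle\Phi(Q),P\rangle=\langle\Psi(P),Q\rangle$. We identify $z=\sum Z_{ij}e_i\otimes e_j$ with the matrix $Z$. For an undamped fully-connected layer,
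$$\Phi(Q)=\mathbb E[(g^\top Qg)aa^\top],\qquad \Psi(P)=\mathbb E[(a^\top Pa)gg^\top],\qquad Fz=\mathbb E[(a^\top Zg)\,a\otimes g].$$

If the weights are positive semidefinite and nonzero, then (1) gives
$$sA_i\preceq\Phi_i\preceq\kappa sA_i,\qquad s=\prod_{j\ne i}\langle A_j,P_j\rangle>0. \tag{2}$$
The same argument with a multiple of $I$ in place of $A$ gives $\chi(\Phi_i)\le\chi(F)$.

### 3.3 Matrix inequalities

A *state* is a positive semidefinite matrix of trace one. We use the following standard facts.

- **(F1)** The logarithm is operator monotone and operator concave (Bhatia, 1997). Its derivative at $X\succ0$ is
$$\mathcal J_X(L)=\int_0^\infty(X+sI)^{-1}L(X+sI)^{-1}\,ds.$$
This map is self-adjoint, preserves positive semidefiniteness, and satisfies $\mathcal J_X(X)=I$.
- **(F2)** For $B,F\succ0$ and $p\ge1$, we have $\operatorname{tr}(BFB)^p\le\operatorname{tr}(B^{2p}F^p)$ (Araki, 1990).
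- **(F3)** Let $\omega$ be a positive semidefinite quadratic form in a centered Gaussian vector. Then $\mathbb E\omega^2\le3(\mathbb E\omega)^2$. For $0<t\le1$, the average of $k$ independent copies is within a factor $e^{t}$ of $\mathbb E\omega$, except with probability $2e^{-ckt^2}$ (Laurent and Massart, 2000).
- **(F4)** Let $\Xi_1,\dots,\Xi_k$ be i.i.d. positive semidefinite $m\times m$ matrices with $\mathbb E\Xi=I$ and $\mathbb E\Xi^2\preceq vI$. Their average is at least $(1-t)I$, except with probability $me^{-kt^2/(2v)}$. This is the matrix Laplace bound (Tropp, 2012, Theorem 3.6) with $\mathbb Ee^{-\theta\Xi}\preceq(1-\theta+v\theta^2/2)I$ and $\theta=t/v$.
- **(F5)** Let $O$ be Haar distributed on $SO(n)$, and let $f$ be $L$-Lipschitz in Frobenius norm. Then $\Pr[f(O)\ge\mathbb Ef+t]\le e^{-(n-2)t^2/(24L^2)}$ (Meckes, 2019, Theorem 5.17).

## 4 Our Method

Throughout this section $F$ satisfies (1). Fix $\epsilon,\delta\in(0,1)$ and put
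$$\eta=\frac{\epsilon}{20},\qquad \ell=(r+1)\log\kappa+1,\qquad \zeta=\frac{\eta}{r\ell}.$$

### 4.1 TKFAC as a preconditioner

**Theorem 1.** *For each mode $i$, let $\Phi_i$ be the answer to a trace query with nonzero positive semidefinite weights. Then $\chi(F,\Phi_1\otimes\cdots\otimes\Phi_r)\le\kappa^{r+1}$.*

*Proof.* By (2), a scalar multiple of $\bigotimes_i\Phi_i$ lies between $A$ and $\kappa^rA$. Combine this with (1). ∎

KFAC has no such bound. Let $(a,g)=(c_ie_i,\,2e_j/c_i)$, with $i,j$ independent and uniform in $\{1,2\}$. Then $F=I$. However, $\mathbb E[aa^\top]\otimes\mathbb E[gg^\top]$ is proportional to $\operatorname{diag}(c_1^2,c_2^2)\otimes I$, which can be arbitrarily ill conditioned.

To improve on TKFAC, we will take states $\rho_+$ and $\rho_-$ concentrated on the largest and smallest eigenvalues of $F$. We seek $H=H_1+\cdots+H_r$, with $H_i$ acting on mode $i$, for which $\langle H,\rho_+-\rho_-\rangle$ is large. The unknown choice $H=\log A$ achieves at least
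$$\Delta=\langle\log A,\rho_+\rangle-\log\langle A,\rho_-\rangle, \tag{3}$$
by Jensen's inequality.

We can access the states only through samples. A *sampler* for $\rho$ returns i.i.d. centered Gaussian vectors with covariance between $\rho$ and $(1+\zeta)\rho$. A few samples need not determine the marginals. For example, $k$ samples from $(I/n_1)\otimes e_1e_1^\top$ reveal only $k$ directions of the first mode. The next two subsections nevertheless come close to (3), for arbitrary states $\rho_\pm$.

### 4.2 RTKFAC for two factors

Start from $X_0=\Phi(I)$. For $t=1,\dots,T$, draw $k$ fresh samples $Z_s^\pm$ from each sampler and compute
$$Q_t=\frac1k\sum_s(Z_s^-)^\top X_{t-1}Z_s^-,\qquad X_t=\Phi(Q_t),$$
$$\hat L_t=\frac1k\sum_sZ_s^+(Z_s^+)^\top,\qquad P_t=\mathcal J_{X_t}(\hat L_t),\qquad Y_t=\Psi(P_t).$$
Up to a scalar, $X_t\otimes Y_t$ is TKFAC with weights $P_t$ and $Q_t$. One weight comes from $\rho_-$ and the other from $\rho_+$. We will see that this makes the two factors share a single error of size $\kappa$. Put
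$$H=\frac1T\sum_{t=1}^T\log(X_{t-1}\otimes Y_t). \tag{4}$$
Almost surely all weights are nonzero, so all $X_t$ and $Y_t$ are positive definite by (2).

**Theorem 2.** *Let $r=2$, $T=\lceil\eta^{-1}\log\kappa\rceil$ and $k=\lceil C\kappa\eta^{-2}\log(NT/\delta)\rceil$. With probability at least $1-\delta$, the matrix (4) satisfies*
$$\langle H,\rho_+-\rho_-\rangle\ge\Delta-\log\kappa-6\eta .$$

The proof uses the following lemma.

**Lemma 1.** *For $B,X\succ0$ and a state $L$, we have $\log\langle\mathcal J_X(B),L\rangle\ge\langle\log B-\log X,L\rangle$.*

*Proof.* Let $s=\langle\mathcal J_X(B),L\rangle$. Operator concavity gives $\log(B/s)\preceq\log X+\mathcal J_X(B)/s-I$. Take the inner product with $L$. ∎

*Proof of Theorem 2.* Let $L$ be the first marginal of $\rho_+$. Define $\mathcal R$ by $\langle\mathcal R(X),Y\rangle=\langle X\otimes Y,\rho_-\rangle$.

First, we show that with probability at least $1-\delta$ the following hold for all $t$:
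$$\langle A_2,Q_t\rangle\le e^\eta\langle X_{t-1}\otimes A_2,\rho_-\rangle,\qquad \operatorname{tr}\hat L_t\le e^\eta,\qquad \langle A_1,P_t\rangle\ge e^{-\eta}\langle\mathcal J_{X_t}(A_1),L\rangle, \tag{5}$$
$$\Phi(\mathcal R(X_{t-1}))\preceq e^\eta X_t. \tag{6}$$
Given the earlier samples, each left side in (5) is an average of $k$ positive semidefinite Gaussian quadratic forms. So (5) follows from (F3) and $\zeta\le\eta/2$.

For (6), condition on $X=X_{t-1}$ and let $Z$ be one sample for $\rho_-$. Put
$$\bar X=\mathbb E\,\Phi(Z^\top XZ),\qquad \Xi=\bar X^{-1/2}\Phi(Z^\top XZ)\bar X^{-1/2},\qquad \omega=\frac{z^\top(X\otimes A_2)z}{\mathbb E\,z^\top(X\otimes A_2)z}.$$
By (2), $0\preceq\Xi\preceq\kappa\omega I$, and hence $\Xi^2\preceq\kappa\omega\Xi$. For a unit vector $u$, both $\omega$ and $u^\top\Xi u$ are positive semidefinite quadratic forms in $z$ with mean one. Cauchy–Schwarz and (F3) give $\mathbb E\Xi^2\preceq3\kappa I$. Since $\bar X\succeq\Phi(\mathcal R(X))$, (F4) gives (6). Our choice of $k$ allows a union bound over $t$.

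Second, we bound $H$ on $\rho_-$. By (5) and (6),
$$\langle X_{t-1}\otimes Y_t,\rho_-\rangle=\langle\Psi(P_t),\mathcal R(X_{t-1})\rangle=\langle P_t,\Phi(\mathcal R(X_{t-1}))\rangle\le e^\eta\langle P_t,X_t\rangle=e^\eta\operatorname{tr}\hat L_t\le e^{2\eta}.$$
Jensen's inequality gives $\langle H,\rho_-\rangle\le2\eta$.

Third, we bound $H$ on $\rho_+$. By (2), (5) and Lemma 1,
$$Y_t\succeq\langle A_1,P_t\rangle A_2\succeq\exp\big(\langle\log A_1-\log X_t,L\rangle-\eta\big)A_2.$$
Operator monotonicity gives $\langle\log(X_t\otimes Y_t),\rho_+\rangle\ge\langle\log A,\rho_+\rangle-\eta$. The sum (4) contains $X_{t-1}$ in place of $X_t$, and the difference telescopes:
$$\langle H,\rho_+\rangle\ge\langle\log A,\rho_+\rangle-\eta-\frac1T\langle\log X_T-\log X_0,L\rangle. \tag{7}$$

Finally, we bound the growth of $X_t$. Let $\theta=\kappa e^\eta\langle A,\rho_-\rangle$. If $X_{t-1}\preceq sA_1$, then (2) and (5) give $X_t\preceq\kappa\langle A_2,Q_t\rangle A_1\preceq\theta sA_1$. Also $\operatorname{tr}(A_2)A_1\preceq X_0\preceq\kappa\operatorname{tr}(A_2)A_1$. Hence $X_T\preceq\kappa\theta^TX_0$, and
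$$\frac1T\langle\log X_T-\log X_0,L\rangle\le\log\theta+\frac{\log\kappa}T\le\log\kappa+\log\langle A,\rho_-\rangle+2\eta.$$
Insert this in (7) and subtract the bound on $\langle H,\rho_-\rangle$. ∎

### 4.3 RTKFAC for any number of factors

Draw $k$ samples from each sampler, and let $\hat L_i^\pm$ be the marginals of the two empirical second-moment matrices. Let $E_i$ be the projector onto the positive eigenspace of $\hat L_i^+-\hat L_i^-$. Let $\bar E_i$ be the average of $E_i$ over $T$ independent repetitions. With $X_i$ the $i$-th marginal of $F$, put
$$H=\sum_{i=1}^r\big(\log X_i+(\log\kappa)\bar E_i\big). \tag{8}$$

**Theorem 3.** *Let $k=\lceil4r^4/\zeta^2\rceil$ and $T=\lceil2\zeta^{-2}\log(1/\delta)\rceil$. With probability at least $1-\delta$, the matrix (8) satisfies*
$$\langle H,\rho_+-\rho_-\rangle\ge\Delta-2\log\kappa-6\eta.$$

A single empirical marginal can have an error close to one. The next lemma shows that the errors of all $r$ marginals together are hardly larger.

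**Lemma 2.** *Let $z_1,\dots,z_k$ be independent copies of a centered Gaussian vector $z\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_r}$ with $\mathbb E\|z\|^2=1$. Let $L_i$ and $\hat L_i$ be the marginals of $\mathbb Ezz^\top$ and $\frac1k\sum_sz_sz_s^\top$. Then*
$$\sum_{i=1}^r\mathbb E\operatorname{tr}(\hat L_i-L_i)_+\le1+\frac{2r^2}{\sqrt k}.$$

*Proof.* Let $\Pi_i$ be the projector onto the positive eigenspace of $\hat L_i-L_i$. Put $G_i(z)=\mathbb E[\Pi_i\mid z_1=z]-\mathbb E\Pi_i$. By symmetry of the samples,
$$\mathbb E\operatorname{tr}(\hat L_i-L_i)_+=\mathbb E\,z^\top G_i(z)z.$$
For a fixed vector $u$, the $k$ random vectors $G_i(z_s)u$ are projections of $(\Pi_i-\mathbb E\Pi_i)u$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives
$$k\,\mathbb EG_i(z)^2\preceq\mathbb E\Pi_i-(\mathbb E\Pi_i)^2\preceq I/4.$$
Thus $B_i(z)=G_i(z)_+$ satisfies $0\preceq B_i(z)\preceq I$ and $\mathbb EB_i(z)^2\preceq I/(4k)$. It suffices to bound $x=\sum_ix_i$, where $x_i=\mathbb E\,z^\top B_i(z)z$.

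For a unit vector $a\in\mathbb R^k$, let $z_a=\sum_sa_sz_s$. It has the law of $z$. For unit vectors $a,b$, we have $z_a=(a^\top b)z_b+z'$, where $z'$ is centered, independent of $z_b$, and satisfies $\mathbb E\|z'\|^2\le1$. Therefore
$$\mathbb E\|B_j(z_b)z_a\|^2\le(a^\top b)^2+\frac1{4k}. \tag{9}$$

Choose independent Haar-random orthonormal bases $\mathcal B_1,\dots,\mathcal B_r$ of $\mathbb R^k$, and define
$$v_0=\sum_se_s\otimes z_s,\qquad v_i=\sum_{a\in\mathcal B_i}a\otimes B_i(z_a)z_a.$$
Since $v_0=\sum_{a\in\mathcal B_i}a\otimes z_a$ for every $i$, we have
$$\mathbb E\|v_0\|^2=k,\qquad \mathbb E\langle v_0,v_i\rangle=kx_i,\qquad \mathbb E\|v_i\|^2\le kx_i.$$
For $i\ne j$, the symmetric matrices $B_i$ and $B_j$ act on different modes and commute. So
$$\langle v_i,v_j\rangle=\sum_{a\in\mathcal B_i,\,b\in\mathcal B_j}(a^\top b)\,\big\langle B_j(z_b)z_a,\;B_i(z_a)z_b\big\rangle.$$
Apply Cauchy–Schwarz and (9) with the bases fixed. Then use $\mathbb E|a^\top b|\le k^{-1/2}$ and $\mathbb E|a^\top b|^3\le\sqrt3\,k^{-3/2}$. This gives
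$$\mathbb E\langle v_i,v_j\rangle\le\sqrt{3k}+\sqrt k/4\le2\sqrt k.$$
Finally, Cauchy–Schwarz for $v_0$ and $v_1+\cdots+v_r$ gives $(kx)^2\le k(kx+2r^2\sqrt k)$. Hence $x\le1+2r^2/\sqrt k$. ∎

*Proof of Theorem 3.* Let $D_i$ be the $i$-th marginal of $\rho_+-\rho_-$, so that $\operatorname{tr}D_i=0$. By (2) and (F1), the spectrum of $\log A_i-\log X_i$ lies in an interval of length $\log\kappa$. Therefore
$$\Delta\le\sum_i\langle\log A_i,D_i\rangle\le\sum_i\langle\log X_i,D_i\rangle+\log\kappa\sum_i\operatorname{tr}(D_i)_+. \tag{10}$$

Let $L_i^\pm=\mathbb E\hat L_i^\pm$ and $D_i'=L_i^+-L_i^-$. Since $\mathbb E\operatorname{tr}(\hat L_i^--L_i^-)=0$,
$$\mathbb E\langle E_i,D_i'\rangle=\mathbb E\operatorname{tr}(\hat L_i^+-\hat L_i^-)_+-\mathbb E\langle E_i,\hat L_i^+-L_i^+\rangle-\mathbb E\langle I-E_i,\hat L_i^--L_i^-\rangle.$$
The first term is at least $\operatorname{tr}(D_i')_+$ by convexity. By Lemma 2, each of the two subtracted terms sums over $i$ to at most $(1+\zeta)^2\le1+3\zeta$. Also $|\langle E,D_i'-D_i\rangle|\le\zeta$ whenever $0\preceq E\preceq I$. Hence
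$$\sum_i\mathbb E\langle E_i,D_i\rangle\ge\sum_i\operatorname{tr}(D_i)_+-2-(2r+6)\zeta\ge\sum_i\operatorname{tr}(D_i)_+-2-5r\zeta.$$
The variable $\sum_i\langle E_i,D_i\rangle$ lies in $[-r,r]$. By Hoeffding's inequality, its average over $T$ repetitions is at least its mean minus $r\zeta$, with probability at least $1-\delta$. Combine this with (10) and $6r\zeta\log\kappa\le6\eta$. ∎

### 4.4 Analysis of the condition number

Let $p$ be the smallest even integer with $p\ge\eta^{-1}\log N$. Put
$$\mathcal V(F)=\frac1p\log\big(\operatorname{tr}F^p\,\operatorname{tr}F^{-p}\big),\qquad \rho_\pm=\frac{F^{\pm p}}{\operatorname{tr}F^{\pm p}},\qquad \alpha=\frac{\eta}{pr^2\ell^2}. \tag{11}$$
Then $\log\chi(F)\le\mathcal V(F)\le\log\chi(F)+2\eta$. Let $\beta=2$ when $H$ is given by (4), and $\beta=3$ when it is given by (8).

**Theorem 4.** *Suppose that $\mathcal V(F)\le\ell$, and that $H$ satisfies the conclusion of the corresponding Theorem 2 or 3 for the states (11). Then $F'=e^{-\alpha H/2}Fe^{-\alpha H/2}$ is $\kappa$-Kronecker, and*
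$$\mathcal V(F')\le(1-\alpha)\mathcal V(F)+\alpha(\beta\log\kappa+9\eta).$$

*Proof.* The matrix $e^{-\alpha H/2}$ is a Kronecker product, so (1) is preserved.

First, we bound $\Delta$. A state has entropy at most $\log N$, so $\langle\log F,\rho_+\rangle\ge\frac1p\log\operatorname{tr}F^p-\eta$. Jensen's inequality gives
$$\langle F,\rho_-\rangle\le\langle F^p,\rho_-\rangle^{1/p}=(N/\operatorname{tr}F^{-p})^{1/p}.$$
With (1) and (F1), these give $\Delta\ge\mathcal V(F)-\log\kappa-2\eta$. Hence
$$\langle H,\rho_+-\rho_-\rangle\ge\mathcal V(F)-\beta\log\kappa-8\eta. \tag{12}$$

Second, we bound the change of $\mathcal V$. Every trace query in (4) or (8) returns a matrix with condition number at most $e^\ell$. So the spectrum of $H$ lies in an interval of length $2r\ell$. Apply (F2) to $F'$ and to its inverse. Then apply Hoeffding's lemma to the spectral distribution of $H$ in each state:
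$$\begin{aligned}\mathcal V(F')&\le\mathcal V(F)+\tfrac1p\log\langle e^{-p\alpha H},\rho_+\rangle+\tfrac1p\log\langle e^{p\alpha H},\rho_-\rangle\\&\le\mathcal V(F)-\alpha\langle H,\rho_+-\rho_-\rangle+p\alpha^2r^2\ell^2.\end{aligned}$$
The last term equals $\alpha\eta$. Now insert (12). ∎

## 5 Using RTKFAC for preconditioning

This section explains how the samplers are built and gives the complete algorithm.

**Drawing the samples:** Suppose that $\chi(F)\le e^\ell$. The power method with a Gaussian start estimates $\lambda_{\max}(F)$ within a factor two using $O(\log(N/\delta))$ products. Chebyshev iteration then supplies a polynomial $\pi$ of degree $O(e^{\ell/2}\log(p/\zeta))$ with $|x\pi(x)-1|\le\zeta/(20p)$ on the spectrum.

For a standard Gaussian vector $\xi$, take $z_+=F^{p/2}\xi$ and $z_-=\pi(F)^{p/2}\xi$. Their covariances are within a factor $e^{\zeta/10}$ of $F^{\pm p}$. By (F3), a separate batch of $O(\zeta^{-2}\log(2/\delta))$ samples estimates $\mathbb E\|z_\pm\|^2$ within the same factor. After rescaling, the covariances lie between $\rho_\pm$ and $e^{3\zeta/5}\rho_\pm\preceq(1+\zeta)\rho_\pm$. The construction fails with probability $O(\delta)$, and each sample costs $\tilde O(\kappa^{(r+1)/2}/\epsilon)$ products.

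**Changing coordinates:** Let $U=U_1\otimes\cdots\otimes U_r$. A query to $U^\top FU$ takes one query to $F$. For a trace query, replace each weight $P_j$ by $U_jP_jU_j^\top$ and return $U_i^\top\Phi_iU_i$.

> **Algorithm 1: RTKFAC**
>
> **Require:** $\kappa$, $\epsilon$, $\delta$, and query access to $F$.
>
> 1. Compute the marginals $\Phi_i$ of $F$, and set $U_i\leftarrow\Phi_i^{-1/2}$.
> 2. Repeat $J=\lceil\alpha^{-1}\log(\ell/\eta)\rceil$ times, with failure parameter $\delta/(CJ)$:
>    - Build samplers for the states (11) of $U^\top FU$.
>    - Compute $H=\sum_iH_i$ for $U^\top FU$, by (4) if $r=2$ and by (8) otherwise.
>    - Set $U_i\leftarrow U_ie^{-\alpha H_i/2}$ for each $i$.
> 3. Return $M=(U_1U_1^\top)^{-1}\otimes\cdots\otimes(U_rU_r^\top)^{-1}$.

**Theorem 5.** *Let $F$ be $\kappa$-Kronecker with $\kappa\ge2$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 has the following guarantees.*

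*(a) If $r=2$, then $\chi(F,M)\le(1+\epsilon)\kappa^2$. It uses $\tilde O(\epsilon^{-3})$ trace queries and $\tilde O(\kappa^{5/2}\epsilon^{-6})$ product queries.*

*(b) If $r\ge3$, then $\chi(F,M)\le(1+\epsilon)\kappa^3$. It uses $\tilde O(\epsilon^{-2})$ trace queries and $\tilde O(\kappa^{(r+1)/2}\epsilon^{-7})$ product queries.*

*The hidden factors are polynomial in $r$ and $\log(N\kappa/(\epsilon\delta))$.*

*Proof.* By Theorem 1, $\mathcal V(U^\top FU)\le\ell$ after step 1. Since $\beta\log\kappa+9\eta\le\ell$, Theorem 4 preserves this bound at every successful iteration. By a union bound, all $J$ iterations succeed with probability at least $1-\delta$. In that case
$$\log\chi(F,M)\le\mathcal V(U^\top FU)\le\beta\log\kappa+9\eta+(1-\alpha)^J\ell\le\beta\log\kappa+\epsilon/2,$$
and $e^{\epsilon/2}\le1+\epsilon$.

We have $J=\tilde O(\epsilon^{-2})$. An iteration uses $\tilde O(\epsilon^{-1})$ trace queries and $\tilde O(\kappa\epsilon^{-3})$ samples in case (a). It uses $r$ trace queries and $\tilde O(\epsilon^{-4})$ samples in case (b). Multiplying by $J$ and by the cost of a sample gives the counts. ∎

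**Cost:** For a fully-connected layer with $b$ examples, a query takes $O(b(n_1^2+n_2^2))$ operations. The remaining work is $O(n_1^3+n_2^3)$ per query, and the working memory is that of a constant number of factors. Building $M$ costs more than one linear solve preconditioned by TKFAC, so the gain arises when the preconditioner is reused.

**Damping:** Queries to $F+\lambda I$ follow directly from queries to $F$. Let $t=\operatorname{tr}F$, and let $\Phi,\Psi$ be the unit-trace TKFAC factors. For $\lambda=t^{3/2}/(n_1n_2)$, the marginals of $F+\lambda I$ are proportional to $\sqrt t\,\Phi+(t/n_1)I$ and $\sqrt t\,\Psi+(t/n_2)I$. This is the trace-dependent damping rule of Gao et al. (2020) when their clipping of $t$ is inactive. Theorem 1 therefore covers that rule, relative to $F+\lambda I$.

## 6 Lower bounds

In this section all factors have size $n$, and $\kappa\ge2$, $\epsilon\in(0,1)$, $r\ge2$. An algorithm may be randomized and adaptive and may use unlimited computation. It makes at most $q\ge1$ queries and returns any matrix $M\succ0$.

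**Theorem 6.** *There is a constant $C_r$, depending only on $r$, with the following property. Suppose that an algorithm uses only trace queries and that $n\ge C_r\,q\,\kappa^{2r+2}\epsilon^{-2}\log n$. Then for some $\kappa$-Kronecker $F$, we have $\chi(F,M)>(1-\epsilon)\kappa^{r+1}$ with probability at least $2/5$.*

**Theorem 7.** *Suppose that an algorithm uses trace and product queries and that $n\ge Cq^3\kappa^{20}\epsilon^{-6}\log n$. Then for some $\kappa$-Kronecker $F$, we have $\chi(F,M)>(1-\epsilon)\kappa^2$ with probability at least $2/5$.*

Both hard inputs are sums of Kronecker products of positive semidefinite matrices. For $r=2$, they therefore have the fully-connected form $\mathbb E[aa^\top\otimes gg^\top]$.

Each proof draws $F$ at random by adding Gaussian noise to a matrix $S$. By averaging, it suffices to treat deterministic algorithms. If the noise makes the input invalid, the algorithm may behave arbitrarily within its query budget. Let $\beta$ now denote the exponent in the theorem, and put
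$$\gamma=\frac{\epsilon}{2\beta+4},\qquad \tau=\kappa\,\frac{1-\gamma}{1+\gamma}>1.$$
The matrix $S$ will be $\tau$-Kronecker. With probability at least $0.99$, we will have
$$(1-\gamma)S\preceq F\preceq(1+\gamma)S. \tag{13}$$
On this event $F$ is $\kappa$-Kronecker, and
$$\chi(S,M)\ge\frac{\tau^\beta}{1+\gamma}\quad\Longrightarrow\quad\chi(F,M)\ge\big(1-(2\beta+3)\gamma\big)\kappa^\beta>(1-\epsilon)\kappa^\beta. \tag{14}$$

Both proofs need the following standard lemma.

**Lemma 3.** *Let $W$ be a standard Gaussian vector independent of $\Theta$. An algorithm adaptively chooses $q$ subspaces and observes the projection of $\Theta+\sigma W$ onto each. Let $\mathcal M_t$ be the sum of the first $t$ subspaces, and let $\mathcal N_t=\mathcal M_t\cap\mathcal M_{t-1}^\perp$.*

*(a) Let $\mathbb P_\theta$ be the law of the transcript when $\Theta=\theta$. Then*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\mathbb E_0\|\operatorname{proj}_{\mathcal M_q}\theta\|^2/(2\sigma^2).$$

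*(b) Suppose that $\|\Theta\|\le R$. Suppose that each $\mathcal N_t$ has a subspace of codimension at most $s$, determined by the earlier answers, onto which $\Theta$ projects with norm at most $R_0$. Then the mutual information between $\Theta$ and the transcript is at most*
$$\frac q2\left(\frac{R_0^2}{\sigma^2}+s\log\Big(1+\frac{R^2}{\sigma^2}\Big)\right).$$

*Proof.* By induction, given $\Theta$ and the earlier answers, the projection of $W$ onto $\mathcal M_{t-1}^\perp$ is standard Gaussian. So the new observation is Gaussian on $\mathcal N_t$, with mean $\operatorname{proj}_{\mathcal N_t}\Theta$ and covariance $\sigma^2I$. The chain rule gives (a).

For (b), compare this law with the centered Gaussian law having variance $\sigma^2$ on the given subspace and $\sigma^2+R^2$ on its complement in $\mathcal N_t$. The divergence is at most $R_0^2/(2\sigma^2)+\frac s2\log(1+R^2/\sigma^2)$. This bounds the conditional mutual information at step $t$. ∎

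*Proof of Theorem 6.* First, we construct the input. In each mode $l$, independently mark a uniformly random ordered pair of distinct indices $(i_l^+,i_l^-)$. Let $A_l$ be diagonal, with entries $\tau^{\pm1/2}$ at $i_l^\pm$ and $1$ elsewhere, and let $A=\bigotimes_lA_l$. Write $\mathbf i^\pm=(i_1^\pm,\dots,i_r^\pm)$. Define a diagonal matrix $S$ by
$$S_{\mathbf i}=\begin{cases}1&\text{if at most one coordinate of }\mathbf i\text{ is marked},\\ \tau^{\pm(r+1)/2}&\text{if }\mathbf i=\mathbf i^\pm,\\ A_{\mathbf i}&\text{otherwise}.\end{cases}$$
Then $\tau^{-1/2}A\preceq S\preceq\tau^{1/2}A$.

Inclusion–exclusion over the marked coordinates gives
$$S_{\mathbf i}=1+\sum_{K\subseteq[r],\ |K|\ge2}\Theta^K_{\mathbf i_K}.$$
Here $\Theta^K\in\mathbb R^{[n]^K}$ is supported on the $2^{|K|}$ fully marked tuples, and its entries are at most $2^r\tau^{(r+1)/2}$ in absolute value. The terms with $|K|\le1$ vanish by the first case in the definition of $S$.

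Obtain $F$ by replacing each $\Theta^K$ with $\Theta^K+\sigma W^K$, where the $W^K$ are independent standard Gaussian arrays. Each diagonal entry receives noise of variance at most $2^r\sigma^2$. So (13) holds with probability at least $0.99$ for $\sigma=c_r\gamma\tau^{-(r+1)/2}/\sqrt{\log n}$, with $c_r>0$ small enough.

Second, we show that the marks stay hidden. A trace query returns a diagonal matrix, so it reveals at most $n$ linear functionals of $\Theta+\sigma W$. Fix a subspace $\mathcal M$ of dimension at most $qn$. The vector $\Theta$ is a combination of at most $3^r$ coordinate vectors, and each is uniform among at least $n^2$ choices. Each therefore has expected squared projection onto $\mathcal M$ at most $q/n$. It follows that $\mathbb E\|\operatorname{proj}_{\mathcal M}\Theta\|^2\le36^r\tau^{r+1}q/n$.

Under $\mathbb P_0$, the subspace $\mathcal M_q$ is independent of the marks. By Lemma 3(a), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\Theta)$ is $O_r(q\kappa^{2r+2}\log n/(\epsilon^2n))$. For large $C_r$, Pinsker's inequality shows that the joint law of the marks and the transcript is within total variation distance $0.05$ of a product law.

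Under the product law, exchanging $\mathbf i^+$ and $\mathbf i^-$ preserves the distribution. So $M_{\mathbf i^+\mathbf i^+}\le M_{\mathbf i^-\mathbf i^-}$ with probability at least $1/2$. Comparing the Rayleigh quotients at these two coordinate vectors then gives $\chi(S,M)\ge\tau^{r+1}$. Under the true law, this event and (13) hold together with probability at least $0.44$. Now apply (14). ∎

*Proof of Theorem 7.* First, we construct the input. For a large absolute constant $C_1$, put
$$d=\lceil C_1q\kappa^{12}\epsilon^{-4}\rceil,\qquad h=\lceil C_1q^2\kappa^8\epsilon^{-2}\log n\rceil.$$
The hypothesis ensures that $2dh\le n$. Let $O$ be Haar distributed on $SO(n)$. Let $\Pi_j^\pm$, for $j\le d$, be the projectors onto the spans of $2d$ disjoint groups of $h$ columns of $O$. Put
$$\Theta_j=(\tau-1)\Pi_j^++(\tau^{-1}-1)\Pi_j^-,\qquad S_j=I+\Theta_j,\qquad F_j=S_j+\sigma W_j,\qquad \sigma=\frac{\gamma}{3\tau\sqrt n}.$$
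The $W_j$ are independent standard Gaussian vectors in the space $\mathrm{Sym}_n$ of symmetric matrices with the Frobenius norm. For $j>d$, put $S_j=F_j=I$. Let $f_j$ run over the standard basis of modes $2,\dots,r$, and set
$$S=\sum_jS_j\otimes f_jf_j^\top,\qquad F=\sum_jF_j\otimes f_jf_j^\top.$$

Let $A_1$ equal $\tau^{\pm1/2}$ on the range of $\sum_j\Pi_j^\pm$, and $1$ on the remaining directions. Then $\tau^{-1/2}A_1\preceq S_j\preceq\tau^{1/2}A_1$ for every $j$, so $S$ is $\tau$-Kronecker. Each $W_j$ is the symmetric part of a standard Gaussian matrix, so $\Pr[\|W_j\|>3\sqrt n]\le e^{-n/2}$. This gives (13).

Second, we bound the information in the transcript. Regard $\Theta=(\Theta_1,\dots,\Theta_d)$ as a vector in $\mathbb R^d\otimes\mathrm{Sym}_n$. The $\Theta_j$ are mutually orthogonal and satisfy $\|\Theta_j\|_F^2\le2\tau^2h$. Thus $\|\Theta\|^2\le\tau^2n$, and
$$\Big\|\sum_jw_j\Theta_j\Big\|_F^2\le2\tau^2h\quad\text{for every unit vector }w\in\mathbb R^d. \tag{15}$$

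A trace query on mode $1$ reveals the projection onto a subspace $w\otimes\mathrm{Sym}_n$. Every other query is *small*, in the sense that it is determined by at most $dn$ linear functionals. Indeed, a product query needs $d$ vectors $F_jx_j$, and a trace query on another mode needs the $d$ numbers $\langle F_j,P_1\rangle$.

Consider a query on mode $1$ at time $t$. We may replace $w$ by its component orthogonal to the earlier such vectors, since this does not change $\mathcal M_t$. Let $\mathcal N_t'$ be the subspace of $w\otimes\mathrm{Sym}_n$ that is orthogonal to all earlier small queries. Then $\mathcal N_t'\subseteq\mathcal N_t$. Since $\dim\mathcal N_t\le\dim(w\otimes\mathrm{Sym}_n)$, its codimension in $\mathcal N_t$ is at most $qdn$. For a small query, take $\mathcal N_t'=\{0\}$.

By (15) and Lemma 3(b), and because $\kappa/\epsilon\le n$, the mutual information is at most
$$\mathcal I=C\big(q\kappa^4\epsilon^{-2}hn+q^2dn\log n\big).$$

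Third, we show that success requires more information than this. Fix $M$. For $j\le d$, let $M_j$ be its diagonal block at $f_j$, rescaled to have smallest eigenvalue one. Suppose that $\chi(S,M)<\tau^2/(1+\gamma)$. The same bound then holds for each $\chi(S_j,M_j)$. Since $\chi(S_j)=\tau^2$, this is impossible unless $\|M_j\|\le\tau^4$. Comparing traces on the ranges of $\Pi_j^+$ and $\Pi_j^-$ gives $\langle M_j,\Pi_j^+\rangle\ge(1+\gamma)\langle M_j,\Pi_j^-\rangle$. Hence
$$\varphi(O):=\sum_{j\le d}\langle M_j,\Pi_j^+-\Pi_j^-\rangle\ge\gamma dh.$$

The function $\varphi$ has mean zero. It is a sum of $2dh$ quadratic forms in distinct columns of $O$, so it is $2\tau^4\sqrt{2dh}$-Lipschitz. By (F5), every fixed $M$ satisfies $\chi(S,M)<\tau^2/(1+\gamma)$ with probability at most $e^{-\mathcal K}$, where $\mathcal K=c\,\epsilon^2ndh/\kappa^8$.

By Fano's inequality, the output of the algorithm satisfies it with probability at most $(\mathcal I+\log2)/\mathcal K$. This is at most $1/5$ when $C_1$ is large. The theorem follows from (13) and (14). ∎

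## 7 Conclusion and future work

We compared cheaply computable preconditioners with the best Kronecker preconditioner of a positive definite FIM block. In the worst case over wide layers, polylogarithmically many reweighted partial traces do no better than TKFAC. Fisher-vector products help by supplying samples from both ends of the spectrum. With them, the exponent falls from $3$ to $2$ for two factors, which is optimal for these queries. For more factors it falls from $r+1$ to at most $3$.

We have not determined the exact exponent for $r\ge3$. Theorem 7 counts every product as one query, and extending it to arbitrary linear statistics of $F$ is open. The dependence of the query counts on $\kappa$ and $\epsilon$ has not been optimized. Our results concern one fixed block with exact queries, and we have run no experiments. Whether this reweighting helps mini-batch training remains to be tested.
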